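# A sharp multi-step property of forward–backward splitting for convex minimization

Claude

*Autonomous unpublished manuscript*

**Keywords:** Forward–backward splitting; Step length; Resolvent; Convex minimization; Optimal constant

**Abstract.** Huang and Dong proved two monotonicity properties of the distance covered by one forward–backward step, viewed as a function of the step length. We ask what remains of them after $n$ steps. The forward operator is an $L$-Lipschitz gradient of a convex function, and the backward operator is a convex sub-differential. The step lengths are either arbitrary in $(0,1/L]$ or constant in $(0,3/(2L)]$. We show that each point of the graph of the sum operator confines the $n$th iterate to an explicit region, which depends on the step lengths only through their sum. In dimension at least two this region is optimal, and the bound $3/(2L)$ cannot be increased. It follows that both one-step properties hold, up to a factor $3$, for any number of constant steps. We also obtain the optimal constants that compare a run of the method with one resolvent step of the sum operator.

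## 1. Introduction

Let $\mathcal H$ be a real Hilbert space. We are concerned with the inclusion

$$F(x)+B(x)\ni 0,\qquad F=\nabla f,\quad B=\partial g, \tag{1}$$

where $f$ is convex with an $L$-Lipschitz gradient, $L>0$, and $g$ is closed, proper and convex. A solution need not exist. Forward–backward splitting [1,2] iterates

$$x^{k}=(I+\alpha_kB)^{-1}(I-\alpha_kF)(x^{k-1}),\qquad k=1,\dots,n. \tag{2}$$

We call (2) a *run*, and $T=\alpha_1+\dots+\alpha_n$ its *length*.

Let $R_n(\alpha)=\|x^n-x^0\|$ when all step lengths equal $\alpha$. Extending projection properties of Gafni and Bertsekas [3] and Toint [4], Huang and Dong [5, Lemma 2] showed for general monotone operators that

$$R_1(\alpha')\le R_1(\alpha),\qquad R_1(\alpha)/\alpha\le R_1(\alpha')/\alpha',\qquad 0<\alpha'\le\alpha. \tag{3}$$

Their proof locates one step relative to another. It is natural to ask for the same information about a whole run. Where can $x^n$ be, and how much can two runs from the same point differ?

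The closest earlier work compares a trajectory with $J_T(x^0)$, where $J_\tau=(I+\tau(F+B))^{-1}$. For the gradient flow at time $T$, D. Brézis [6] placed the ratio of the two displacements between $2-\sqrt2$ and $3$. For gradient descent with a constant $\alpha\le1/L$, Wu, Bartlett, Telgarsky and Yu [7] placed it between $2-\sqrt2$ and $2+\sqrt2$. Their tool, developed further in [8], is the classical estimate

$$2T\,(f(x^n)-f(u))\le\|x^0-u\|^2-\|x^n-u\|^2. \tag{4}$$

For the proximal point algorithm, Güler [9] has a stronger estimate (see Remark 2). Tight convergence rates, in which the value $3/(2L)$ also appears, are given in [10,11].

Our main result is that, for all $u$ and all $w\in F(u)+B(u)$,

$$\|x^n-u\|^2+T\langle w,x^n-u\rangle\le\|x^0-u\|\,\|x^n-u\|. \tag{5}$$

For $J_T(x^0)$ in place of $x^n$, this is immediate from monotonicity. Thus a run with many explicit steps obeys the same bound as one fully implicit step. We make three contributions.

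- Firstly, we prove (5) for arbitrary step lengths in $(0,1/L]$ and for constant step lengths in $(0,3/(2L)]$. The latter range is sharp, and it goes beyond that of (4), which fails for $\alpha>1/L$.
- Secondly, for these step lengths we extend (3) to runs. Two runs from $x^0$, of lengths $T$ and $\hat T$, have displacements whose ratio is at most $2+T/\hat T$.
- Thirdly, we show that (5) describes exactly the closure of the set of possible end points when $\dim\mathcal H\ge2$. Hence the constant $2+T/\hat T$ is optimal, and the optimal constants in the comparison with $J_T(x^0)$ are $\sqrt{2/3}$ and $3$.

## 2. Preliminaries

This section collects standard facts [12,13] and two elementary lemmas.

The operator $F+B=\partial(f+g)$ is maximal monotone, and resolvents are nonexpansive. For $x\in\operatorname{dom}B$, as $\tau\downarrow0$, we have $J_\tau(x)\to x$, and $(x-J_\tau(x))/\tau$ tends to the element of least norm of $F(x)+B(x)$. If $h$ is convex with an $L$-Lipschitz gradient, then

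$$\frac1{2L}\|\nabla h(y)-\nabla h(x)\|^2\le h(y)-h(x)-\langle\nabla h(x),y-x\rangle\le\frac L2\|y-x\|^2. \tag{6}$$

We call a convex function $h$ *normalized* if $h\ge0$ and $h(0)=0$.

**Lemma 1.** *Let $h$ be normalized with an $L$-Lipschitz gradient, and let $q=\nabla h(x)$. For all $y,y',e\in\mathcal H$ and $\ell>0$,*

$$h(y')-h(y)\le\langle q,y'-y\rangle+\frac L2\|y'-x\|^2, \tag{7}$$

$$\langle q,x\rangle\ge\frac{\|q\|^2}L,\qquad -\langle q,e\rangle\le\frac{L\ell}4\Big\|\frac x\ell-e\Big\|^2. \tag{8}$$

**Proof.** For (7), subtract the lower bound for $h(y)$ in (6) from the upper bound for $h(y')$. Since $\nabla h(0)=0$, adding the left inequality of (6) for the pairs $(x,0)$ and $(0,x)$ gives the first part of (8). Then

$$-\langle q,e\rangle\le-\frac{\|q\|^2}{L\ell}+\|q\|\,\Big\|\frac x\ell-e\Big\|,$$

and maximizing over $\|q\|$ gives the second part. □

**Lemma 2.** *Let $h$ be normalized, let $s_k\in\partial h(z_k)$ for $k=1,\dots,n$, and let $0=W_0\le W_1\le\dots\le W_n$. Put $z_0=0$. Then*

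$$C:=\sum_{k=1}^n\langle s_k,W_kz_k-W_{k-1}z_{k-1}\rangle\ge0.$$

*If $h$ has an $L$-Lipschitz gradient, then, with $s_{n+1}:=0$,*

$$2L\,C\ge\sum_{k=1}^n\Big[(W_k-W_{k-1})\|s_k\|^2+W_k\|s_{k+1}-s_k\|^2\Big]. \tag{9}$$

**Proof.** The $k$th term of $C$ is

$$(W_k-W_{k-1})\langle s_k,z_k\rangle+W_{k-1}\langle s_k,z_k-z_{k-1}\rangle\ge W_kh(z_k)-W_{k-1}h(z_{k-1}).$$

Hence $C\ge W_nh(z_n)\ge0$. In the smooth case, (6) adds

$$\frac1{2L}\Big[(W_k-W_{k-1})\|s_k\|^2+W_{k-1}\|s_k-s_{k-1}\|^2\Big]$$

to the right-hand side, where $s_0=0$. It also gives $h(z_n)\ge\|s_n\|^2/(2L)$. Summing proves (9). □

## 3. Algorithm

We now state the method and prove the estimate that controls its forward steps.

**Algorithm 1.** *Forward–backward splitting*

**Step 0.** Choose $x^0\in\mathcal H$ and $n\ge1$. Set $t_0=0$ and $k=1$.

**Step 1.** (*Step length*) Choose $\alpha_k>0$ and set $t_k=t_{k-1}+\alpha_k$.

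**Step 2.** (*Splitting step*) Compute $x^k$ by (2). If $k=n$, stop and set $T=t_n$. Otherwise increase $k$ by one and return to Step 1.

**Assumption 1.** *Either* (i) *$\alpha_k\le1/L$ for all $k$, or* (ii) *$\alpha_1=\dots=\alpha_n\le3/(2L)$.*

If $F$ is constant, then $L$ may be taken arbitrarily small, and all step lengths are allowed.

For the next two lemmas, let $h$ be normalized with an $L$-Lipschitz gradient, and let $x_0,\dots,x_n$ be *arbitrary* points. Let $\ell_0$ and $c$ be numbers such that $\ell_k:=\ell_0+ct_k>0$ for $k=0,\dots,n$. Put

$$\xi_k=x_k/\ell_k,\qquad Y_k=t_k\xi_k,\qquad d_k=\xi_k-\xi_{k-1},$$

$$q_k=\nabla h(x_{k-1}),\qquad S_k=t_k\ell_{k-1}+t_{k-1}\ell_k,$$

$$\Sigma=\sum_{k=1}^n\langle q_k,Y_k-Y_{k-1}\rangle,\qquad E=\sum_{k=1}^n\frac{S_k}{2\alpha_k}\|d_k\|^2. \tag{10}$$

Replacing $(h,L,\alpha_k,c)$ by $(ah,aL,\alpha_k/a,ac)$, with $a>0$, changes neither $\Sigma$ nor $E$.

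**Lemma 3.** *Under Assumption 1(i), $\Sigma+E\ge0$.*

**Proof.** By scaling, let $L=1$ and $\alpha_k\le1$. Put

$$V_k=\frac{Y_k-Y_{k-1}}{\alpha_k},\qquad P_k=V_k-\xi_{k-1}=\frac{t_kd_k}{\alpha_k}.$$

In both cases below, we view a short step as a convex combination of no step and a step of unit length.

*Case 1.* $c\le\ell_0$. Then $m_k=(t_{k-1}+1)/\ell_{k-1}$ is nondecreasing in $k$. Define $M_0=0$ and $M_k=(1-\alpha_k)M_{k-1}+\alpha_km_k$. By induction, $M_k>0$ and $M_{k-1}\le m_k$ for $k\ge1$. Set

$$y_0=0,\qquad y_k=Y_k/M_k,\qquad y_k'=(Y_{k-1}+V_k)/m_k.$$

Then $M_ky_k=(1-\alpha_k)M_{k-1}y_{k-1}+\alpha_km_ky_k'$. Convexity and $h(0)=0$ give

$$\begin{aligned}M_kh(y_k)-M_{k-1}h(y_{k-1})&\le\alpha_k\big[m_kh(y_k')-M_{k-1}h(y_{k-1})\big]\\&\le\alpha_km_k\big[h(y_k')-h(Y_{k-1}/m_k)\big].\end{aligned}$$

We apply (7) at $x=x_{k-1}$, noting that $m_k(y_k'-x_{k-1})=P_k$. The last expression is then at most

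$$\alpha_k\langle q_k,V_k\rangle+\frac{t_k^2\,\ell_{k-1}}{2\alpha_k(t_{k-1}+1)}\|d_k\|^2\le\alpha_k\langle q_k,V_k\rangle+\frac{S_k}{2\alpha_k}\|d_k\|^2,$$

because $t_k\le t_{k-1}+1$. Summing gives $0\le M_nh(y_n)\le\Sigma+E$.

*Case 2.* $\sigma:=c-\ell_0>0$. Put $e=\xi_n$, $Q_k=V_k-e$ and $D=\sum_k\alpha_k\|Q_k\|^2$. We have $\sum_k\alpha_kV_k=Te$ and

$$\alpha_k\|V_k\|^2=\frac{t_kt_{k-1}}{\alpha_k}\|d_k\|^2+t_k\|\xi_k\|^2-t_{k-1}\|\xi_{k-1}\|^2.$$

Therefore

$$D=\sum_{k=1}^n\frac{t_kt_{k-1}}{\alpha_k}\|d_k\|^2,\qquad E=cD+\frac{\ell_0}2\sum_{k=1}^n\frac{t_k+t_{k-1}}{\alpha_k}\|d_k\|^2. \tag{11}$$

Since $t_j(\xi_j-e)=\sum_{k\le j}\alpha_kQ_k$, the Cauchy–Schwarz inequality gives $t_j\|\xi_j-e\|^2\le D$ for all $j$. Hence, by (8),

$$-\langle q_k,e\rangle\le\frac{\ell_0+ct_{k-1}}4\|\xi_{k-1}-e\|^2\le\frac{\ell_0}4\|P_k-Q_k\|^2+\frac c4D. \tag{12}$$

Let $\eta_0=1$ and $\eta_k=(1-\alpha_k)\eta_{k-1}$, and set

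$$y_k=cY_k-\sigma(1-\eta_k)e,\qquad y_k'=c(Y_{k-1}+V_k)-\sigma e.$$

Then $y_0=0$ and $y_k=(1-\alpha_k)y_{k-1}+\alpha_ky_k'$. Moreover,

$$y_k'-y_{k-1}=cV_k-\sigma\eta_{k-1}e,\qquad y_k'-x_{k-1}=\ell_0P_k+\sigma Q_k.$$

Convexity and (7) yield

$$\frac{h(y_k)-h(y_{k-1})}{\alpha_k}\le c\langle q_k,V_k\rangle-\sigma\eta_{k-1}\langle q_k,e\rangle+\frac12\|\ell_0P_k+\sigma Q_k\|^2.$$

We insert (12), and use $0\le\eta_{k-1}\le1$ together with the identity

$$\|\ell_0P+\sigma Q\|^2+\ell_0\sigma\|P-Q\|^2=c\big(\ell_0\|P\|^2+\sigma\|Q\|^2\big).$$

This gives

$$\frac{h(y_k)-h(y_{k-1})}{c\,\alpha_k}\le\langle q_k,V_k\rangle+\frac{\ell_0}2\|P_k\|^2+\frac\sigma2\|Q_k\|^2+\frac\sigma4\eta_{k-1}D.$$

Multiply by $\alpha_k$ and sum. Since $\sum_k\alpha_k\eta_{k-1}=1-\eta_n\le1$ and $t_k^2\le t_kt_{k-1}+t_k$, we obtain from (11) that

$$0\le\frac{h(y_n)}c\le\Sigma+\Big(\frac{\ell_0}2+\frac{3\sigma}4\Big)D+\frac{\ell_0}2\sum_{k=1}^n\frac{t_k}{\alpha_k}\|d_k\|^2\le\Sigma+E.\qquad\square$$

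**Lemma 4.** *Under Assumption 1(ii), $\Sigma+E\ge0$.*

**Proof.** By scaling, and enlarging $L$ if necessary, let $\alpha_k=1$ and $L=3/2$. Thus $t_k=k$. Put $q_{n+1}=0$. We use Lemma 2 with $z_k=x_{k-1}$ and $s_k=q_k$ for $k=1,\dots,n$, and with weights that depend on the sign of $c$.

*Case 1.* $c\ge0$. Take $W_k=(k-1)/\ell_{k-1}$ for $k\ge1$. These weights are nondecreasing, and $C=\sum_k\langle q_{k+1},Y_k-Y_{k-1}\rangle$. From $Y_k-Y_{k-1}=\xi_{k-1}+kd_k=\xi_k+(k-1)d_k$ we get

$$\Sigma-C=\langle q_1,\xi_0\rangle+\sum_{k=1}^n\langle p_k,d_k\rangle,\qquad p_k:=kq_k-(k-1)q_{k+1}.$$

Young's inequality gives $\langle p_k,d_k\rangle+\frac12S_k\|d_k\|^2\ge-\|p_k\|^2/(2S_k)$.

For $k=1$ this loss is $\|q_1\|^2/(2\ell_0)$, which is at most $\langle q_1,\xi_0\rangle$ by (8). For $k\ge2$ we have $S_k\ge(2k-1)\ell_{k-1}\ge\frac32k\ell_{k-1}$. Hence

$$3(\Sigma+E)\ge3C-\sum_{k=2}^n\frac{\|p_k\|^2}{k\ell_{k-1}}.$$

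Expanding the square, we find

$$\frac{\|p_k\|^2}{k\ell_{k-1}}=W_k\|q_{k+1}-q_k\|^2+\frac{W_k}{k-1}\|q_k\|^2-\frac{W_k}k\|q_{k+1}\|^2.$$

After summation over $k\ge2$, the last two terms give $\|q_k\|^2$ the coefficient $(W_k-W_{k-1})/(k-1)$. By (9), the whole sum is at most $3C$, as required.

*Case 2.* $c<0$. Take $W_k=k/\ell_{k-1}$ for $k\ge1$, which is again nondecreasing. Now

$$\Sigma-C=\sum_{k=1}^nk\langle q_k-q_{k+1},d_k\rangle.$$

By Young's inequality and (9),

$$3(\Sigma+E)\ge\sum_{k=1}^n\Big[(W_k-W_{k-1})\|q_k\|^2-\gamma_k\|q_{k+1}-q_k\|^2\Big],\qquad\gamma_k:=\frac{3k^2}{2S_k}-W_k. \tag{13}$$

We show that this quadratic form in the $q_k$ is nonnegative. Its coefficients are homogeneous in $(\ell_0,c)$, so we may take $\ell_k=N-k$ with a real number $N>n$. With $\omega_k=(k-1)(N-k)$, we have

$$S_k=N+2\omega_k,\qquad\gamma_k=W_k\,\frac{N-\omega_k}{2(N+2\omega_k)}.$$

Define

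$$a_1=\frac1N,\qquad a_k=\frac{W_k}{N-k+2}\ \ (k\ge2),\qquad b_0=0,\qquad b_k=\frac{W_k}k\ \ (k\ge1).$$

Then $W_k-W_{k-1}=a_k+b_{k-1}$. So it suffices to prove

$$\gamma_k\|q_{k+1}-q_k\|^2\le a_k\|q_k\|^2+b_k\|q_{k+1}\|^2.$$

This holds whenever $\gamma_k(1/a_k+1/b_k)\le1$. For $k=n$ it also holds whenever $\gamma_n\le a_n$, since $q_{n+1}=0$.

- For $k=1$, we have $\gamma_1=1/(2N)$ and $a_1=b_1=1/N$.
- For $2\le k\le n-1$, we have $1/a_k+1/b_k=(N+2)/W_k$, and the condition reads $N^2\le(N+6)\omega_k$. It holds because $N>3$ and $\omega_k=N-2+(k-2)(N-k-1)\ge N-2$.
- For $k=n\ge2$, the condition $\gamma_n\le a_n$ reads $N\le(N-n+6)(n-1)$. It holds because $n-1\ge1$ and $n\le6(n-1)$.

This completes the proof. □

**Remark 1.** Forming weighted sums of the inequalities (6) is the standard technique of performance estimation [10,11,14]. The additional device here is the scale $\ell_k$, which will be fitted to the two ends of the run.

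## 4. Multi-step properties

We first prove the main inequality and then derive the extensions of (3).

**Theorem 1.** *Let $x^n$ be generated by Algorithm 1 for the problem (1), under Assumption 1. Then (5) holds for all $u\in\operatorname{dom}B$ and $w\in F(u)+B(u)$.*

**Proof.** Put $x_k=x^k-u$, and define the normalized functions

$$h(x)=f(u+x)-f(u)-\langle F(u),x\rangle,\qquad g_0(x)=g(u+x)-g(u)-\langle w-F(u),x\rangle.$$

There is nothing to prove if $x_n=0$. Since $x^n$ depends continuously on $x^0$, we may also assume $x_0\ne0$. Take $\ell_0=\|x_0\|$ and $c=(\|x_n\|-\|x_0\|)/T$, and use the notation of (10). Then all $\ell_k$ are positive, and $\|\xi_0\|=\|\xi_n\|=1$.

The iteration (2) says that

$$s_k:=-w-q_k-\frac{x_k-x_{k-1}}{\alpha_k}\in\partial g_0(x_k).$$

The weights $t_k/\ell_k$ increase from $0$. So Lemma 2, applied to $g_0$, gives

$$0\le\sum_{k=1}^n\langle s_k,Y_k-Y_{k-1}\rangle=-T\langle w,\xi_n\rangle-\Sigma-\sum_{k=1}^n\frac{\langle x_k-x_{k-1},Y_k-Y_{k-1}\rangle}{\alpha_k}. \tag{14}$$

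Substituting $x_k=\ell_k\xi_k$ and $Y_k=t_k\xi_k$, we see that the $k$th term of the last sum equals

$$\frac{S_k}{2\alpha_k}\|d_k\|^2+\frac{\ell_k+ct_k}2\|\xi_k\|^2-\frac{\ell_{k-1}+ct_{k-1}}2\|\xi_{k-1}\|^2.$$

That sum is therefore $E+cT$. By (14) and Lemmas 3 and 4,

$$\|x_n\|-\|x_0\|+T\langle w,\xi_n\rangle\le-(\Sigma+E)\le0.$$

Multiplying by $\|x_n\|$ gives (5). □

For $x^n\ne u$, write $x^n=u+\delta e$ with $\delta>0$ and $\|e\|=1$. Then (5) reads

$$\delta\le\|x^0-u\|-T\langle w,e\rangle. \tag{15}$$

In the plane, this is the region enclosed by a limaçon of Pascal.

**Corollary 1.** *Under the hypotheses of Theorem 1,*

$$T\operatorname{dist}\big(0,F(x^n)+B(x^n)\big)\le\|x^n-x^0\|. \tag{16}$$

*Let $\hat x$ be the end point of a second run from $x^0$, of length $\hat T$, which also satisfies Assumption 1. Then*

$$\|x^n-x^0\|\le\Big(2+\frac T{\hat T}\Big)\|\hat x-x^0\|. \tag{17}$$

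*In particular, for all $n\ge1$ and $0<\alpha'\le\alpha\le3/(2L)$,*

$$R_n(\alpha')\le3R_n(\alpha),\qquad R_n(\alpha)/\alpha\le3R_n(\alpha')/\alpha'. \tag{18}$$

**Proof.** Take $u=J_\tau(x^n)$ and $w=(x^n-u)/\tau$ in (5). This gives $(T+\tau)\|w\|\le\|x^0-u\|$, and (16) follows as $\tau\downarrow0$.

Next take $u=\hat x$, and let $w$ be the element of least norm of $F(\hat x)+B(\hat x)$. By (16) for the second run, $\|w\|\le\|\hat x-x^0\|/\hat T$. Hence (5) gives

$$\|x^n-\hat x\|\le(1+T/\hat T)\|\hat x-x^0\|,$$

and the triangle inequality proves (17). Applying (17) in both directions gives (18). □

**Corollary 2.** *Under the hypotheses of Theorem 1, let $\tau>0$ and $\kappa=T/\tau$. Then*

$$\mu(\kappa)\,\|J_\tau(x^0)-x^0\|\le\|x^n-x^0\|\le(2+\kappa)\,\|J_\tau(x^0)-x^0\|, \tag{19}$$

*where*

$$\mu(\kappa)=\begin{cases}\kappa,&\kappa\le(\sqrt5-1)/2,\\[2pt]\sqrt{1-\dfrac1{\kappa(\kappa+2)}},&\kappa>(\sqrt5-1)/2.\end{cases}$$

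**Proof.** Take $u=J_\tau(x^0)$ and $w=(x^0-u)/\tau$. If $u=x^0$, then (5) gives $x^n=x^0$. Otherwise, measure lengths in units of $\|x^0-u\|$. If $x^n=u$, then (19) is clear.

In the remaining case, put $s=\langle e,u-x^0\rangle\in[-1,1]$. By (15),

$$0<\delta\le1+\kappa s,\qquad\|x^n-x^0\|^2=1+2s\delta+\delta^2.$$

The maximum of the last expression is $(2+\kappa)^2$.

For the minimum, note that if $\delta\le1-\kappa$, the expression is at least $(1-\delta)^2\ge\kappa^2$. If $\delta\ge1-\kappa$, then $s\ge(\delta-1)/\kappa$ shows that it is at least

$$\phi(\delta)=1-\frac{2\delta}\kappa+\Big(1+\frac2\kappa\Big)\delta^2.$$

We have $\phi(1-\kappa)=\kappa^2$. The parabola $\phi$ takes its least value $1-1/(\kappa(\kappa+2))$ at $\delta=1/(\kappa+2)$. This point lies to the right of $1-\kappa$ exactly when $\kappa^2+\kappa>1$. So the minimum is $\mu(\kappa)^2$. □

**Remark 2.** For $F=0$, Güler [9] proved

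$$2T\big(g(x^n)-g(u)\big)+T^2\|y\|^2\le\|x^0-u\|^2-\|x^n-u\|^2,\qquad y=(x^{n-1}-x^n)/\alpha_n.$$

In that case his estimate yields (16), and it yields (5) when $\langle w,x^n-u\rangle\ge0$. Theorem 1 removes this sign condition and admits a nonlinear forward operator. For gradient descent, it lowers the bound on $2T\langle w,x^n-u\rangle$ obtained from (4) by $(\|x^0-u\|-\|x^n-u\|)^2$.

## 5. Sharpness and examples

We now show that Theorem 1 is optimal. The construction turns a vector by many short, nearly orthogonal moves. This idea is familiar from counterexamples for projection methods such as [15].

**Theorem 2.** *Let $\dim\mathcal H\ge2$, and fix $x^0\ne u$, $w\in\mathcal H$ and $T>0$. Consider all problems (1) with $w\in F(u)+B(u)$, and all runs from $x^0$ of length $T$ that satisfy Assumption 1. The closure of the set of their end points is exactly the set of points satisfying (5).*

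*This remains true if we allow only constant step lengths and $F=0$. It also remains true if we allow only $B=0$ and $\alpha_k\equiv1/L$.*

**Proof.** One inclusion is Theorem 1. For the other, let $u=0$ and $r=\|x^0\|$. By density, it suffices to approximate points $\delta e$ such that $\|e\|=1$,

$$0<\delta<r-T\langle w,e\rangle,$$

and the angle $\Theta$ between $e$ and $x^0$ lies in $(0,\pi)$. Put $c=(\delta-r)/T$, so that $c<-\langle w,e\rangle$.

Choose a unit vector $e'\perp e$ such that $x^0=re(\Theta)$, where $e(\vartheta)=e\cos\vartheta+e'\sin\vartheta$. Fix $m\ge2$ so large that $r\cos^m(\Theta/m)+cT>0$. Put $\vartheta_j=\Theta(m-j)/m$ and $\nu_j=e(\vartheta_j+\pi/2)$. For $M>0$, define

$$h(x)=-c\langle e,x\rangle+\sum_{j=1}^mM^{m-j+1}\max\{\langle\nu_j,x\rangle,0\},\qquad g(x)=\max\{h(x),\langle w,x\rangle\}.$$

Then $g$ is convex and Lipschitz continuous, and $w\in\partial g(0)$. For $0\le\vartheta\le\Theta$,

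$$h(e(\vartheta))-\langle w,e(\vartheta)\rangle\ge(-c-\langle w,e\rangle)\cos\vartheta+(M-\langle w,e'\rangle)\sin\vartheta.$$

Since $\Theta<\pi$, the right-hand side is nonnegative on $[0,\Theta]$ for large $M$. So $g=h$, and hence $\partial h\subset\partial g$, on the sector $0\le\vartheta\le\Theta$.

Define

$$v_j=ce-\sum_{i=j}^mM^{m-i+1}\nu_i\quad(1\le j\le m),\qquad v_{m+1}=ce.$$

Because $\langle\nu_i,e(\vartheta)\rangle=\sin(\vartheta-\vartheta_i)$, the vector $-v_j$ is a subgradient of $g$ throughout the sector $\vartheta_j\le\vartheta\le\vartheta_{j-1}$. Likewise, $-v_{m+1}$ is a subgradient on the ray through $e$.

Let $z(t)$ start at $x^0$, cross these sectors in turn with velocities $v_1,\dots,v_m$, and then move with velocity $v_{m+1}$ until time $T$. As $M\to\infty$, we have $\|v_j\|\to\infty$ and $v_j/\|v_j\|\to-\nu_j$ for $j\le m$. Thus each crossing takes a time tending to zero, and multiplies the norm by a factor tending to $\cos(\Theta/m)$. So the path is well defined for large $M$, and

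$$z(T)\to\big(r\cos^m(\Theta/m)+cT\big)e.$$

This limit tends to $\delta e$ as $m\to\infty$.

Now fix $m$ and $M$. Let $\alpha=T/n$ and $G=(I+\alpha\partial g)^{-1}$. Then $z(k\alpha)=G(z((k-1)\alpha))$, except for the at most $m$ indices at which the path turns during the step. For those indices the two sides differ by $O(\alpha)$, since $g$ and $z$ are Lipschitz continuous. As $G$ is nonexpansive, $G^n(x^0)\to z(T)$ as $n\to\infty$. This settles the case $F=0$.

For the case $B=0$, take

$$F(x)=\frac{x+\alpha w-G(x+\alpha w)}\alpha.$$

This is the gradient of a translated Moreau envelope of $g$. It is $(1/\alpha)$-Lipschitz, and $F(0)=w$. The run with step length $\alpha$ ends at $G^n(x^0+\alpha w)-\alpha w$, which also tends to $z(T)$. □

**Corollary 3.** *Let $\dim\mathcal H\ge2$. Both constants in (19) are optimal for every $\kappa>0$, even for gradient descent with step length $1/L$. The constant in (17) is optimal for all $T,\hat T>0$.*

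**Proof.** Apply Theorem 2 with $w=(x^0-u)/\tau$. Then $u=J_\tau(x^0)$ for every problem considered, and the extrema in the proof of Corollary 2 are attained on the set (5). For (17), take $F=0$ and $\tau=\hat T$, and let the second run consist of one step. □

In particular, consider the exact analogue of the second property in (3),

$$\|J_\tau(x^0)-x^0\|/\tau\le\|x^n-x^0\|/T.$$

When $\dim\mathcal H\ge2$, it holds for all problems (1) and all runs under Assumption 1 if and only if $\tau\ge\frac{1+\sqrt5}2\,T$. Table 1 compares the bounds for $\tau=T$.

**Table 1.** Bounds on the displacement, divided by $\|J_T(x^0)-x^0\|$.

| Source | Method | Lower | Upper |
|---|---|---|---|
| [6] | Gradient flow | $2-\sqrt2\approx0.586$ | $3$ |
| [7] | Gradient descent, constant $\alpha\le1/L$ | $2-\sqrt2\approx0.586$ | $2+\sqrt2\approx3.414$ |
| Corollary 2 (optimal) | Algorithm 1, Assumption 1 | $\sqrt{2/3}\approx0.816$ | $3$ |

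The last two examples concern the hypotheses.

**Example 1** (*The bound $3/(2L)$ is sharp*). Let $\mathcal H=\mathbb R$, $F(x)=x$, $B=0$ and $x^0=1$, so that $L=1$. Take $n=2$ steps of length $\alpha$, and let $u=w=1/(1+2\alpha)$. The end point is $x^n=(1-\alpha)^2$, and it exceeds $u$ exactly when $\alpha>3/2$. In that case (5) would give $x^n\le1-2\alpha u=u$, a contradiction.

For the same problem, (4) with $n=1$ and $u=x^0$ fails for every $\alpha>1$.

**Example 2** (*Monotonicity alone is not enough*). Let $F=0$, and let $B$ be the rotation of $\mathbb R^2$ by a right angle, which is maximal monotone. Take $x^0\ne0$ and $n$ steps of length $2\pi/n$. As $n\to\infty$, we have $x^n\to x^0$, while $\|B(x^n)\|\to\|x^0\|$. So (16), and with it (5), fails. No positive lower constant is possible in (19) for this operator either.

## 6. Conclusions

For the convex problem (1), a forward–backward run satisfies the inequality (5) of a single resolvent step of the same total length. This holds for arbitrary step lengths up to $1/L$ and for constant step lengths up to the sharp bound $3/(2L)$. In dimension at least two, the inequality describes the possible end points exactly, up to closure. It extends the two properties of Huang and Dong to any number of steps, at the cost of a factor at most $3$.

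Two questions are left open. We do not know whether (5) holds for all non-constant step lengths in $(0,3/(2L)]$. Also, although (17) is optimal, we have not determined the best factor in (18), where both runs have the same number of steps.
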